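# Contextual Pricing with Limited Supply: Horizon-Free Minimax Regret for Arbitrary Policy Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who holds $B$ units of stock, faces $T$ buyers described by i.i.d. contexts, and competes with an arbitrary class of $N$ pricing policies. For a single product with Lipschitz demands, Badanidiyuru, Langford and Slivkins (2014) obtained a regret of order $T^{3/5}B^{1/5}$, up to logarithmic factors. They left open both the optimal rate and the case of several products. We show that the minimax regret for a single product is $\min\{B,\,B^{2/3}(\ln N)^{1/3}\}$ up to universal constants, for all large enough $B$, all $T\geq B$ and all $N\geq B$. The horizon plays no role, and neither smoothness nor realizability is needed. For $d$ divisible products and arbitrary valuations, we show that the rate is $\min\{B,\,B^{(d+1)/(d+2)}(\ln N)^{1/(d+2)}\}$, up to a factor $(\ln B)^{3/(d+2)}$ and constants depending on $d$. Our starting point is an idea of Li and Stoltz (2022): when rewards and costs are triggered by the same conversion, the penalized gain is a known margin times an unknown conversion rate. We use it to charge every learning error to units sold rather than to rounds.

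## 1 Introduction and Literature Review

We consider dynamic pricing with bandit feedback, whose regret theory goes back to Blum et al. (2003) and Kleinberg and Leighton (2003). Two features of the problem matter here.

The first is *limited supply*. With $B$ units and prices in $[0,1]$, revenues never exceed $B$, so a useful regret bound must be small compared to $B$, however large the number $T$ of buyers. For one product and no contexts, the optimal rate is $B^{2/3}$ up to logarithmic factors (Babaioff et al., 2015; Badanidiyuru et al., 2018).

The second is the presence of *contexts*, handled agnostically. The seller competes with a class $\Pi$ of maps from contexts to prices and assumes nothing on how contexts influence demand. This article is about the combination of the two features.

**Literature review on contextual pricing with limited supply.** The problem was posed by Badanidiyuru et al. (2014) as an application of contextual bandits with knapsacks [CBwK]. For one product and Lipschitz demands, they prove a bound of order $T^{3/5}B^{1/5}(\ln(T|\Pi|))^{1/5}$. They ask whether it is optimal, and point out that their discretization does not extend to several products. Badanidiyuru et al. (2018, Section 1.4) also list discretization in the presence of contexts as an open question.

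General CBwK results do not close the gap. With $K$ actions, the bounds of Badanidiyuru et al. (2014) and Agrawal et al. (2016) are of order $(1+\mathrm{OPT}/B)\sqrt{KT\ln|\Pi|}$. The former reference even shows that no non-trivial bound holds for general CBwK when $\mathrm{OPT}\leq B\leq\sqrt{KT}/2$.

With unlimited supply, $T^{2/3}$ rates are known for linear policies and for linear valuations (Xu and Wang, 2022, 2026). Without contexts, several products were studied under regularity conditions on demand (Besbes and Zeevi, 2012; Miao and Wang, 2024), and for welfare maximization (Roth et al., 2017).

**Penalized gains in conversion models.** Li and Stoltz (2022) study CBwK when a known reward $r$ and a known cost vector $c$ are both multiplied by an unknown conversion probability $P$. Their analysis of the KKT conditions shows that the quantity to maximize is $(r-\beta\cdot c)_+\,P$. Here, $\beta$ is a dual vector of size about $\mathrm{OPT}/B$ at most, and the non-negative part comes from the no-op action. They apply this to a logistic model with finitely many contexts.

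We apply the same factorization with no model at all. In pricing, the penalized gain is a *markup* $p-\beta$ times a quantity sold. With one product, the non-negative part makes this gain non-negative and at most the quantity sold. Rounding errors and variances then scale with sales, whose total is at most $B$. With several products, markups cannot be truncated one by one, because selling a product at a loss may boost the sales of a complement. Most of our work goes into restoring the same scaling in this case.

**Outline and main contributions.** Sections 2 and 3 describe the setting and the adaptive policy. The first contribution is a $B^{2/3}(\ln N)^{1/3}$ bound for one product, with explicit constants (Section 4). The second is a horizon-free bound for any number of products (Section 5). The third is a lower bound with the exact dependency on $\ln N$ (Section 6). Complete proofs are in the appendices.

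**Notation.** We write $|y|$ for the $\ell_1$-norm, $\|y\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $[n]=\{1,\dots,n\}$. Inequalities between vectors hold component-wise. The set of probability distributions over $\mathcal S$ is $\mathcal P(\mathcal S)$. A number is called *dyadic* if it equals $2^k$ for some $k\in\mathbb Z$.

## 2 Learning Protocol and Discussion

### 2.1 Learning Protocol and Assumptions

There are $d$ products, each with supply $B$, where $2\leq B\leq T$. We set $\rho=B/T$. Bundles lie in $\mathcal Y=\{y\in\mathbb R_+^d:|y|\leq1\}$, and contexts lie in an arbitrary measurable space $\mathcal X$.

**Modeling buyers.** Buyer $t$ has a context $x_t$, a valuation $v_t:\mathcal Y\to\mathbb R\cup\{-\infty\}$ with $v_t(0)=0$, and a (jointly measurable) demand function
$$D_t(p)\in\operatorname*{argmax}_{y\in\mathcal Y}\ \{v_t(y)-p\cdot y\},\qquad p\in\mathbb R_+^d .$$
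The triplets $(x_t,v_t,D_t)$ are i.i.d., with an arbitrary and unknown distribution. Indivisible goods correspond to valuations equal to $-\infty$ outside a finite set.

**Policies and benchmark.** The seller is given a class $\Pi=\{\pi_1,\dots,\pi_N\}$ of measurable maps $\mathcal X\to[0,1]^d$. We let $y_t^\pi=D_t(\pi(x_t))$. We denote by $\Pi^+$ the class $\Pi$ together with the no-op policy, which makes no offer and for which $y_t^\pi=0$. The benchmark is
$$\mathrm{OPT}=\max_{\mu\in\mathcal P(\Pi^+)}\ T\sum_\pi\mu(\pi)\,\mathbb E\big[\pi(x_1)\cdot y_1^\pi\big]\qquad\text{under}\qquad T\sum_\pi\mu(\pi)\,\mathbb E[y_1^\pi]\leq B\mathbf 1. \tag{1}$$
Since policies use prices at most $1$, we have $\mathrm{OPT}\leq dB$.

This benchmark dominates every feasible seller who knows the distribution and selects a policy in $\Pi^+$ before each round: take for $\mu$ the expected frequencies of the selected policies.

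> **Box A: Contextual pricing with limited supply**
>
> **Known:** $d$, $B$, $T$, $\Pi$. **Unknown:** the distribution of contexts and buyers.
>
> **For rounds** $t=1,\dots,T$:
> 1. The seller observes $x_t$.
> 2. The seller posts prices $p_t\in\mathbb R^d_+$, or plays the no-op action.
> 3. The seller observes $y_t=D_t(p_t)$ and earns $p_t\cdot y_t$. After a no-op, $y_t=0$.
>
> **Goal:** ensure $\sum_{t\leq T}y_t\leq B\mathbf 1$ a.s., and minimize $R_T=\mathrm{OPT}-\mathbb E\big[\sum_{t\leq T}p_t\cdot y_t\big]$.

### 2.2 Comparison to Existing Protocols

With $d=1$, an indivisible good and values in $[0,1]$, this is the pricing problem of Badanidiyuru et al. (2014). We drop two of their assumptions: Lipschitz demands and a known context distribution.

Our seller may post prices larger than $1$. Under the usual normalization that marginal values are at most $1$, this just means withholding the product concerned. The upper bounds do not need this normalization, and the instances of the lower bound satisfy it.

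## 3 Description of the Adaptive Policy

Let $h$ be the largest dyadic number with $h\leq1/(3T^2)$. It is only a numerical precision and does not appear in the bounds.

**Phase 0: Protecting the supply.** Once more than $B-1$ units of some product are sold, the seller plays the no-op action until the end. We denote by $T'$ the number of rounds played before this rule applies.

**Phase 1: Updating the dual variables.** Set $\lambda_1=0$. Let $\lambda_{t+1}$ be the Euclidean projection onto $[0,d]^d$ of
$$\lambda_t+\sqrt{d/(2B)}\,(y_t-\rho\mathbf 1).$$
Let $\beta_t$ be $\lambda_t$ rounded down to multiples of $h$. The seller posts $p_t=\beta_t+m_t$, where the markup $m_t$ comes from Phase 2. Both versions of Phase 2 maintain weights $w_t\in\mathcal P(\{0,\dots,N\})$, with $w_1$ uniform.

**Phase 2, single product: Exponential weights on non-negative markups.** The parameter is an integer $K\geq3$, and $\varepsilon=1/K$. For $n\in[N]$, let $\nu_{t,n}$ be the Dirac mass at
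$$\varepsilon\big\lfloor(\pi_n(x_t)-\beta_t)_+/\varepsilon\big\rfloor .$$
Let $\nu_{t,0}$ be uniform over $\{\varepsilon,2\varepsilon,\dots,1\}$. As in EXP4 (Auer et al., 2002), draw $m_t\sim q_t$ and update the weights, with
$$q_t=(1-\varepsilon)\sum_{n=0}^Nw_t(n)\,\nu_{t,n}+\varepsilon\,\nu_{t,0},\qquad \widehat g_{t,n}=\frac{\nu_{t,n}(m_t)}{q_t(m_t)}\,m_ty_t,\qquad w_{t+1}(n)\propto w_t(n)\,\mathrm e^{\varepsilon^2\widehat g_{t,n}} .$$

**Phase 2, several products: Solving a convex program.** The parameters are $\alpha,\gamma>0$ and $\varepsilon=2^{-L}\geq h$, with $L\geq2$ an integer. Markups lie in the box $\mathcal M_t=\prod_j[-\beta_{t,j},1]$, whose grid is $\mathcal S_t=\mathcal M_t\cap(h\mathbb Z)^d$. For $n\in[N]$, let $m_{t,n}$ be $\pi_n(x_t)-\beta_t$ rounded up to the grid. Let $m_{t,0}=\mathbf 1$.

A *table* is a map $y:\mathcal S_t\to\mathcal Y$. For $m^\star\in\mathcal M_t$, let $\mathcal C_t(m^\star)$ be the polytope of pairs $(y^\star,y)$, made of a bundle and a table, such that
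$$\big(y(m)-y^\star\big)\cdot(m-m^\star)\leq\varepsilon^2|y^\star|\qquad\text{for all }m\in\mathcal S_t, \tag{2}$$
$$(m^\star-2\varepsilon\mathbf 1)\cdot y^\star\leq\sum_{k=1}^L2^{-k}\,\big|y(2^{-k}\mathbf 1)\big| . \tag{3}$$
These inequalities are all that we retain about a buyer who would purchase $y^\star$ at markup $m^\star$.

We identify a bundle $y$ with the distribution $(y_0,y_1,\dots,y_d)$ over $\{0,\dots,d\}$, where $y_0=1-|y|$. The seller computes $q\in\mathcal P(\mathcal S_t)$ together with candidate weights $w^{m,o}\in\mathcal P(\{0,\dots,N\})$ with positive entries, one for each $m\in\mathcal S_t$ and $o\in\{0,\dots,d\}$. They must satisfy, for all $n$ and all $(y^\star,y)\in\mathcal C_t(m_{t,n})$,
$$m_{t,n}\cdot y^\star-\alpha|y^\star|-\sum_mq_m\,m\cdot y(m)\ \leq\ \gamma\sum_mq_m\sum_{o=0}^dy_o(m)\ln\frac{w^{m,o}(n)}{w_t(n)}+\frac{\gamma+1}{T}. \tag{4}$$
Lemma 4 shows that a solution exists. The seller draws $m_t\sim q$, observes $y_t$, draws $o_t$ from the distribution $y_t$, and sets $w_{t+1}=w^{m_t,o_t}$.

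> **Box B: Learning markups over dual prices**
>
> **At each round** $t$:
>
> *Phase 0.* If $\sum_{s<t}y_s\leq(B-1)\mathbf 1$ fails, play the no-op action.
>
> *Phase 1.* Otherwise, compute $\beta_t$.
>
> *Phase 2.* Draw $m_t$, post $\beta_t+m_t$, and update the weights.

**Computational complexity.** The single-product policy costs $O(N+K)$ operations per round. Program (4) is convex after a change of variables, but it has a very large number of constraints. We therefore view the several-product policy as an information-theoretic construction. The inputs of (4) range over a finite set, so selecting a solution raises no measurability issue.

## 4 Analysis for a Single Product

Phase 0 guarantees the supply constraint, so only the regret needs to be studied.

**Theorem 1.** *In the setting of Box A with $d=1$, consider the policy of Box B with the single-product Phase 2 and $K=\max\{3,\lceil(B/\ln(N+1))^{1/3}\rceil\}$. For all $T\geq B$ and all distributions of contexts and buyers,*
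$$R_T\leq5\,B^{2/3}\big(\ln(N+1)\big)^{1/3}+\sqrt{2B}+2 .$$

For $B$ proportional to $T$, this improves the earlier rate from $T^{4/5}$ to $T^{2/3}$. For $B\leq T^{3/4}$, the earlier bound exceeds the maximal revenue $B$, whereas ours is $o(B)$ as soon as $\ln N=o(B)$. In particular, pricing escapes the $\sqrt{KT}$ barrier of general CBwK.

**Proof sketch.** The details are in Appendix A. *First*, a primal-dual argument reduces the problem to penalized gains. Arguments of this kind are standard (Agrawal and Devanur, 2016; Immorlica et al., 2019; Castiglioni et al., 2022). We need a version in which no term depends on $T$.

**Lemma 1.** *Let $d\geq1$ and $\alpha,\Gamma\geq0$. Assume that Phase 2 ensures, for all $\pi\in\Pi^+$,*
$$\mathbb E\Bigg[\sum_{t\leq T'}\Big(\big(\pi(x_t)-\beta_t\big)\cdot y_t^\pi-\alpha|y_t^\pi|-m_t\cdot y_t\Big)\Bigg]\leq\Gamma . \tag{5}$$
*Then $R_T\leq\alpha dB+\Gamma+d\sqrt{2dB}+d+1$.*

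*Second*, rounding a non-negative markup down loses at most $\varepsilon$ per unit that $\pi$ would have sold. The rounded price may attract many more buyers, which is the difficulty that the Lipschitz assumption addressed. Here, these additional sales have non-negative penalized gains and are harmless.

*Third*, since gains are non-negative, EXP4 collects a fraction $1-2\varepsilon$ of the gains of each expert, up to $K^2\ln(N+1)$. This gives (5) with $\alpha=3\varepsilon$.

## 5 Analysis for Several Products

**Theorem 2.** *In the setting of Box A, let $\Lambda=(\log_2B)^3\big(1+\ln(N+1)\big)$. Let $\varepsilon=2^{-L}$ be the smallest dyadic number with $\varepsilon\geq(d+4)(\Lambda/B)^{1/(d+2)}$. If $\varepsilon\leq1/4$, consider the policy of Box B with the several-product Phase 2 and*
$$\alpha=28\,d\,\varepsilon,\qquad\gamma=1250\,d^3J/\varepsilon,\qquad\text{where}\quad J=64\,(d+4)^dL^3\varepsilon^{-d}.$$
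*Otherwise, always play the no-op action. There is a universal constant $C$ such that, for all $T\geq B$ and all distributions of contexts and buyers,*
$$R_T\leq C\,d^3\,B^{\frac{d+1}{d+2}}\,\big((\ln B)^3\ln(N+1)\big)^{\frac1{d+2}} .$$

The theorem extends to infinite classes $\Pi$, with (1) read as a supremum over finitely supported $\mu$. It suffices to run the policy on maps $\pi_1,\dots,\pi_N:\mathcal X\to[0,1]^d$ such that each $\pi\in\Pi$ satisfies $\pi\leq\pi_n\leq\pi+\mathbf 1/B$ for some $n$. Appendix B proves this more general version.

### 5.1 Proof Sketch for Theorem 2

*First*, every buyer satisfies (2)–(3).

*Second*, given a reference table $\bar y$, we construct test markups. Suppose that a comparator earns much more on a table $y$ than any markup earns on $\bar y$. Then $y$ and $\bar y$ differ, in Kullback–Leibler divergence, at one of the tests.

*Third*, all tests can be explored at the cost of a fraction $\varepsilon$ of the best gain on $\bar y$.

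*Fourth*, the minimax theorem turns this into the feasibility of (4). The logarithms in (4) telescope, which yields (5).

### 5.2 Discussion of the Technical Novelties

Several ingredients are borrowed.

- Program (4) is a form of exploration by optimization (Lattimore and Szepesvári, 2020). Its link to the information ratio of Russo and Van Roy (2016) is due to Lattimore and György (2021); see also Foster et al. (2022).
- Tests are weighted by inverse gaps (Abe and Long, 1999; Foster and Rakhlin, 2020).
- Inequality (3) is the single-price argument of Balcan, Blum and Mansour (2008).
- Shrinking prices multiplicatively to absorb rounding errors is an argument usually credited to Nisan (see Balcan, Blum, Hartline and Mansour, 2008).
- The tests use the parametrization of monotone maps by Minty (1962). Ai et al. (2026) used it to find the optimal rate in online contract design, without contexts or knapsacks.

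The novelties are in the second and third steps, and address two obstacles.

The first obstacle comes from contexts. Ai et al. locate a point with a given Minty coordinate by stochastic approximation, over many rounds against the same response map. Here, a context may never recur, and the Minty coordinate of a policy depends on the unknown demand at each context. We therefore compute the fixed points on a reference table, inside a minimax argument, and never estimate a demand function.

The second obstacle comes from the horizon. Exploration must cost a fraction of the best *gain*, although markups of mixed signs may generate sales much larger than this gain. We use tests at several scales, with different resolutions along and across the direction of the markup. Scales with larger sales then need proportionally fewer tests.

## 6 Matching Lower Bounds

**Theorem 3.** *For each $d\geq1$, there exist $c_d,B_d>0$ with the following property. For all $B\geq B_d$, $T\geq B$ and $N\geq B$, there are a context distribution and a class of at most $N$ policies such that every feasible seller suffers*
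$$R_T\geq c_d\min\Big\{B,\ B^{\frac{d+1}{d+2}}(\ln N)^{\frac1{d+2}}\Big\}$$
*for some distribution of buyers given contexts. The valuations may be taken concave and non-decreasing, with marginal values at most $1$. For $d=1$, the bound also holds for an indivisible good with values in $[0,1]$.*

Theorems 1 and 3 determine the single-product minimax regret up to universal constants. For fixed $d\geq2$, Theorems 2 and 3 differ by a factor of order $(\ln B)^{3/(d+2)}$. Some condition on $N$ is needed, since a small class can be treated as a set of arms.

The proof (Appendix C) hides a bump in an equal-revenue demand, as in Kleinberg and Leighton (2003), and makes most buyers inactive, as in Babaioff et al. (2015). A product construction over contexts would lose a factor $\ln B$ inside the root. We avoid this loss with contexts that assign policies to price cells at random. For non-stochastic bandits with expert advice, a similar logarithmic gap was closed by Chase et al. (2025).

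## 7 Future Work

Three questions remain open.

*First*, is the factor $(\ln B)^{3/(d+2)}$ of Theorem 2 necessary when $d\geq2$?

*Second*, can the same rates be achieved with few calls to an optimization oracle over $\Pi$?

*Third*, our lower bound for $d\geq2$ uses divisible products. Can restrictions on the set of bundles lead to faster contextual rates?

---

# Supplementary Material

Appendix A proves Lemma 1 and Theorem 1. Appendix B proves Theorem 2, and Appendix C proves Theorem 3.

## A Detailed Proof for a Single Product: Proof of Theorem 1

### A.1 First Step: Reduction to Penalized Gains (Proof of Lemma 1)

Both $\beta_t\geq0$ and the event $\{t\leq T'\}$ are determined by the past, and are thus independent of buyer $t$. We average (5) over a feasible $\mu$ in (1), and then take the supremum over $\mu$:
$$\mathbb E\Bigg[\sum_{t\leq T'}\Big(\frac{\mathrm{OPT}}T-\rho\,\beta_t\cdot\mathbf 1-\alpha d\rho-(p_t-\beta_t)\cdot y_t\Big)\Bigg]\leq\Gamma .$$
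Since $\lambda_t-h\mathbf 1\leq\beta_t\leq\lambda_t$ and $hT\leq1$, it follows that
$$R_T\leq\alpha dB+\Gamma+1+\mathbb E\Bigg[\Big(1-\frac{T'}T\Big)\mathrm{OPT}-\sum_{t\leq T'}\lambda_t\cdot(y_t-\rho\mathbf 1)\Bigg]. \tag{6}$$

We have $\|y_t-\rho\mathbf 1\|^2\leq|y_t|+d\rho$, and these terms sum to at most $2dB$. Let $\eta=\sqrt{d/(2B)}$. The usual inequality for projected gradient steps (Zinkevich, 2003) gives, for all $\lambda\in[0,d]^d$ with $\|\lambda\|\leq d$,
$$\sum_{t\leq T'}(\lambda-\lambda_t)\cdot(y_t-\rho\mathbf 1)\leq\frac{\|\lambda\|^2}{2\eta}+\frac\eta2\sum_{t\leq T'}\|y_t-\rho\mathbf 1\|^2\leq d\sqrt{2dB}.$$

If $T'=T$, take $\lambda=0$. Otherwise, more than $B-1$ units of some product $i$ were sold, and we take $\lambda$ with $i$-th component $d$ and other components $0$. Since $\mathrm{OPT}\leq dB$,
$$\sum_{t\leq T'}\lambda\cdot(y_t-\rho\mathbf 1)\geq d(B-1-\rho T')\geq\Big(1-\frac{T'}T\Big)\mathrm{OPT}-d .$$
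In both cases, the quantity inside the expectation in (6) is at most $d\sqrt{2dB}+d$. $\square$

### A.2 Second Step: Rounding Non-Negative Markups

Now let $d=1$. The gain of expert $n$ is
$$g_{t,n}=\sum_m\nu_{t,n}(m)\,m\,D_t(\beta_t+m)\geq0 .$$
Fix $n\in[N]$. If $\pi_n(x_t)\geq\beta_t$, then expert $n$ proposes a price at most $\pi_n(x_t)$, and a markup at least $(\pi_n(x_t)-\beta_t-\varepsilon)_+$. Demand functions are non-increasing, so
$$g_{t,n}\geq(\pi_n(x_t)-\beta_t-\varepsilon)_+\ y_t^{\pi_n}.$$
If $\pi_n(x_t)<\beta_t$, the same inequality holds, as its right-hand side vanishes. The non-negative part is at most $1$, hence
$$(1-2\varepsilon)\,g_{t,n}\geq(\pi_n(x_t)-\beta_t-3\varepsilon)\,y_t^{\pi_n}. \tag{7}$$

### A.3 Third Step: Multiplicative Guarantee and Conclusion

We reproduce the argument of Auer et al. (2002), to cover the random horizon $T'$. Each positive markup has probability at least $\varepsilon^2$, and the null markup has zero gain. Hence $\varepsilon^2\widehat g_{t,n}\in[0,1]$, and $\widehat g_{t,n}$ has conditional expectation $g_{t,n}$ given the past and buyer $t$.

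Using $\mathrm e^z\leq1+z+z^2$ for $z\leq1$, the exponential weights satisfy, for all $n\in\{0,\dots,N\}$,
$$\sum_{t\leq T'}\widehat g_{t,n}\leq\frac{\ln(N+1)}{\varepsilon^2}+\sum_{t\leq T'}\sum_kw_t(k)\big(\widehat g_{t,k}+\varepsilon^2\widehat g_{t,k}^{\,2}\big).$$
Since $\sum_kw_t(k)\nu_{t,k}\leq q_t/(1-\varepsilon)$, we have
$$\sum_kw_t(k)\,\widehat g_{t,k}\leq\frac{m_ty_t}{1-\varepsilon}\qquad\text{and}\qquad\sum_kw_t(k)\,\widehat g_{t,k}^{\,2}\leq\frac{m_ty_t}{(1-\varepsilon)q_t(m_t)}=\frac{\widehat g_{t,0}}{\varepsilon(1-\varepsilon)} .$$

Let $G_n=\mathbb E\big[\sum_{t\leq T'}g_{t,n}\big]$. We take expectations, multiply by $1-\varepsilon$, and use $G_0\leq\max_nG_n$:
$$(1-2\varepsilon)\max_nG_n\leq\mathbb E\Big[\sum_{t\leq T'}m_ty_t\Big]+K^2\ln(N+1).$$
Together with (7), this proves (5) with $\alpha=3/K$ and $\Gamma=K^2\ln(N+1)$. For the no-op policy, (5) holds because $m_ty_t\geq0$.

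Write $\ell=\ln(N+1)$. If $B\geq27\ell$, then $(B/\ell)^{1/3}\leq K\leq\frac43(B/\ell)^{1/3}$, and Lemma 1 gives the stated bound. Otherwise, $R_T\leq B\leq3B^{2/3}\ell^{1/3}$. $\square$

## B Detailed Proof for Several Products: Proof of Theorem 2

We show that $R_T\leq C'd^2\varepsilon B$ for a universal constant $C'$. This suffices, since $\varepsilon\leq10d(\Lambda/B)^{1/(d+2)}$. As $R_T\leq dB$, we may assume $\varepsilon\leq1/4$. Since $\Lambda\geq1$, we have $\varepsilon\geq5/\sqrt B$, and therefore
$$L\leq\log_2B,\qquad 1/B+h\leq\varepsilon^2,\qquad 3h/\varepsilon\leq1/T .$$
We fix a round $t\leq T'$ and drop the index $t$ from $\beta_t$, $\mathcal M_t$, $\mathcal S_t$ and $\mathcal C_t$.

We denote by $\mathrm{kl}(y,\bar y)$ the Kullback–Leibler divergence between two bundles, seen as distributions over $\{0,\dots,d\}$. For all $\varphi\in[-1,1]^d$, the Donsker–Varadhan inequality gives
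$$\varphi\cdot y\leq\mathrm{kl}(y,\bar y)+\ln\Big(1+\sum_{j=1}^d\bar y_j(\mathrm e^{\varphi_j}-1)\Big)\leq\mathrm{kl}(y,\bar y)+\varphi\cdot\bar y+\sum_{j=1}^d\varphi_j^2\,\bar y_j . \tag{8}$$

### B.1 First Step: Buyers Satisfy the Constraints

Let $\pi\in\Pi$ and $n\in[N]$ be such that $\pi\leq\pi_n\leq\pi+\mathbf 1/B$. Set $y(m)=D_t(\beta+m)$, $m^\star=m_{t,n}$ and $y^\star=y_t^\pi$. We check that $(y^\star,y)\in\mathcal C(m^\star)$.

Let $m^\circ=\pi(x_t)-\beta$, so that $y^\star=y(m^\circ)$ and $0\leq m^\star-m^\circ\leq\varepsilon^2\mathbf 1$. Let $u(m)$ be the maximal utility of the buyer at prices $\beta+m$. The buyer may purchase $y(m)$ when the markup is $m'$, so
$$u(m')\geq u(m)-y(m)\cdot(m'-m)\qquad\text{for all }m,m'\in\mathcal M. \tag{9}$$

Adding two such inequalities gives $(y(m)-y^\star)\cdot(m-m^\circ)\leq0$. Moreover,
$$(y(m)-y^\star)\cdot(m^\circ-m^\star)\leq y^\star\cdot(m^\star-m^\circ)\leq\varepsilon^2|y^\star| .$$
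Summing these two bounds proves (2).

Next, $u$ is non-increasing and $m^\circ\leq\mathbf 1$. We apply (9) once at $m^\circ$, and then between consecutive points $2^{-k}\mathbf 1$:
$$(m^\circ-\varepsilon\mathbf 1)\cdot y^\star\leq u(\varepsilon\mathbf 1)-u(m^\circ)\leq u(\varepsilon\mathbf 1)-u(\mathbf 1)\leq\sum_{k=1}^L2^{-k}\big|y(2^{-k}\mathbf 1)\big| .$$
This proves (3), because $m^\star-2\varepsilon\mathbf 1\leq m^\circ-\varepsilon\mathbf 1$.

Finally, $(0,y)\in\mathcal C(\mathbf 1)$ for every table $y$. Expert $0$ thus accounts for the no-op policy.

### B.2 Second Step: Test Markups

Fix a continuous map $\bar y:\mathcal M\to\mathcal Y$. A *test* is a tuple $(\delta,\tau,s,i,a,z)$ with
$$0<\delta\leq\tau\leq1/4,\qquad s>0,\qquad i\in[d],\qquad a\in(0,1],\qquad z=(z_j)_{j\neq i}\in\mathbb R^{d-1}.$$
Here, $s$ stands for the volume sold by a comparator, $\delta s$ for the accuracy sought on its gain, and $\tau$ for a discount rate on its markup.

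Set $\sigma=s\tau/\delta$. The *markup of the test* is a point $m\in\mathcal M$ such that
$$m_i=a\qquad\text{and}\qquad m_j=\operatorname{clip}_{[-\beta_j,1]}\big(z_j+\bar y_j(m)/\sigma\big)\quad\text{for }j\neq i, \tag{10}$$
where $\operatorname{clip}$ denotes the projection onto an interval. Such a point exists by Brouwer's theorem, and we fix one.

Let $m^\star\in\mathcal M$, $y^\star\in\mathcal Y$ and $g=m^\star\cdot y^\star$. The test *fits* $(m^\star,y^\star)$ if $|y^\star|\leq s$, if $0\leq\tau g\leq\delta s$, and if, for some $\theta\in[\tau,2\tau]$,
$$a=(1-\theta)m_i^\star\qquad\text{and}\qquad\xi_j:=(1-\theta)m^\star_j-y^\star_j/\sigma-z_j\in[0,\delta]\quad\text{for }j\neq i .$$

**Lemma 2.** *Let $m$ be the markup of a test fitting $(m^\star,y^\star)$. Let $y\in\mathcal Y$ and $\iota\geq0$ satisfy $(y-y^\star)\cdot(m-m^\star)\leq\iota$. Then*
$$m\cdot\bar y(m)\geq g-12\,d\,\delta s-\frac{24\,d^2\,\mathrm{kl}\big(y,\bar y(m)\big)+\iota}{\delta}.$$

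*Proof.* Write $\bar y$ for $\bar y(m)$. We may assume $m\cdot\bar y\leq g$, as there is nothing to prove otherwise. Note that $g\leq|y^\star|\leq s$. Let $e=m-(1-\theta)m^\star$. Then $e_i=0$ and $|e_j|\leq d+1\leq2d$.

*Consequences of the fixed point.* For $j\neq i$, let $r_j=\bar y_j-y^\star_j-\sigma\xi_j$. By (10), $m_j$ is the projection of $(1-\theta)m^\star_j+r_j/\sigma$ onto an interval containing $(1-\theta)m_j^\star$. Hence $e_j$ lies between $0$ and $r_j/\sigma$, and so $e_jr_j\geq\sigma e_j^2$. This gives
$$Q:=\frac1\theta\sum_{j\neq i}e_jr_j\geq\frac{s\|e\|^2}{2\delta}. \tag{11}$$
Since $\sigma\delta=s\tau$ and $\tau\leq\theta\leq2\tau$, we also have
$$\frac{e\cdot(\bar y-y^\star)}\theta\geq Q-s|e|\qquad\text{and}\qquad m\cdot y^\star=(1-\theta)g+e\cdot y^\star\geq g-2\delta s-s|e| . \tag{12}$$

*Change of measure.* Let $\varphi=m-e/\theta$. We have $(1-\theta)(m-m^\star)=-\theta\varphi$, so the assumption on $y$ gives $\varphi\cdot y\geq\varphi\cdot y^\star-\iota/\delta$.

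As $|\varphi_j|\leq3d/\delta$, we may apply (8) to the vector $\delta\varphi/(24d^2)$. With $V=\sum_j\varphi_j^2\,\bar y_j$, we get after rearranging
$$m\cdot\bar y\geq m\cdot y^\star+\frac{e\cdot(\bar y-y^\star)}\theta-\frac{\delta V}{24d^2}-\frac{24d^2\,\mathrm{kl}(y,\bar y)+\iota}\delta . \tag{13}$$

*Control of $V$.* For $j\neq i$, we have $\bar y_j=y^\star_j+\sigma\xi_j+r_j\leq2s+r_j$. Using $\delta\leq\theta$, the bound $e_j^2r_j\leq2d\,e_jr_j$, and (11), we get
$$\delta\sum_j\frac{e_j^2}{\theta^2}\,\bar y_j\leq\frac{2s\|e\|^2}\delta+2dQ\leq6dQ .$$

Next, $m_j^2\leq m_j+2d^2\,\mathbb 1\{m_j<0\}$, because $m_j\in[-d,1]$. If $m_j<0$, then $j\neq i$ and the projection in (10) is not at its upper end. In that case $r_j\leq\sigma e_j$, and thus $\delta\bar y_j\leq2\delta s+s|e_j|$. Together with $m\cdot\bar y\leq s$, this gives
$$\delta\sum_jm_j^2\,\bar y_j\leq\delta s+2d^2\big(2d\delta s+s|e|\big)\leq5d^3\delta s+2d^2s|e| .$$

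Since $\varphi_j^2\leq2m_j^2+2e_j^2/\theta^2$, the last two displays yield
$$\frac{\delta V}{24d^2}\leq\frac Q2+\frac{d\delta s}2+s|e| .$$

*Conclusion.* By this bound and (12), the first three terms on the right of (13) sum to at least
$$g-2\delta s-\frac{d\delta s}2+\frac Q2-3s|e| .$$
By (11), we have $Q/2-3s|e|\geq s\sum_j\big(e_j^2/(4\delta)-3|e_j|\big)\geq-9d\delta s$. The lemma follows. $\square$

### B.3 Third Step: Exploring All Tests Cheaply

**Lemma 3.** *For every table $\bar y$, there exists $q\in\mathcal P(\mathcal S)$ such that, for all $m^\star\in\mathcal M$ and all $(y^\star,y)\in\mathcal C(m^\star)$,*
$$m^\star\cdot y^\star-\alpha|y^\star|-\sum_mq_m\,m\cdot\bar y(m)\leq\gamma\sum_mq_m\,\mathrm{kl}\big(y(m),\bar y(m)\big)+\frac1T .$$

*Proof.* We construct a distribution $\tilde q$ on $\mathcal M$ and then round it to the grid.

*Interpolation.* For $m\in\mathcal M$, let $\widehat m\in\mathcal S$ be obtained by rounding each component independently to a neighboring grid value, without bias. We extend tables to $\mathcal M$ by $y(m)=\mathbb E[y(\widehat m)]$. The extensions are continuous, and (3) is unchanged. Inequality (2) holds on all of $\mathcal M$, with right-hand side
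$$\iota=\varepsilon^2|y^\star|+2h .$$
Let $G=\max_{m\in\mathcal M}m\cdot\bar y(m)$, which is non-negative. Define the gaps $\Delta(m)=G-m\cdot\bar y(m)$.

*The family of tests.* Consider all tests such that:

- $\delta,\tau,s$ are dyadic, with $\varepsilon\leq\delta\leq\tau\leq1/4$ and $G\leq\delta s/\tau\leq16LG$;
- $i\in[d]$, and $a=(1-\tau)^\ell$ for an integer $1\leq\ell\leq L/\tau$;
- each $z_j$ is a multiple of $\delta$ in $[-d-2,1]$.

The family is empty if $G=0$. For fixed $(\delta,\tau)$, the sum of $s$ over the corresponding tests is at most
$$\frac{32LG\tau}\delta\cdot d\cdot\frac L\tau\cdot\Big(\frac{d+4}\delta\Big)^{d-1}\leq32\,(d+4)^dL^2\,G\,\delta^{-d}.$$
The factor $\tau$ cancels. There are at most $L$ values of $\tau$, and $\sum_\delta\delta^{-d}\leq2\varepsilon^{-d}$. The sum of $s$ over the whole family is therefore at most $JG$. Since each test has $s\geq G$, there are at most $J$ tests.

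*The distribution.* Let $\tilde q$ put:

- mass $\varepsilon s\big/\big(2J(\Delta(m)+\delta s)\big)$ on the markup $m$ of each test;
- mass $\varepsilon/(2L)$ on each point $2^{-k}\mathbf 1$, for $k\in[L]$;
- the remaining mass on a point achieving $G$.

This is possible because each test receives mass at most $1/(2J)$. The tests contribute at most $\varepsilon G/2$ to the expected gap. So do the points $2^{-k}\mathbf 1$, whose gains are non-negative. Hence
$$\sum_m\tilde q_m\,m\cdot\bar y(m)\geq(1-\varepsilon)G . \tag{14}$$

*The information collected.* Let
$$g=m^\star\cdot y^\star,\qquad A=g-G-\iota/\varepsilon,\qquad I=\sum_m\tilde q_m\,\mathrm{kl}\big(y(m),\bar y(m)\big).$$
We claim that
$$A\leq26\,d\varepsilon|y^\star|+\gamma I . \tag{15}$$
Assume $A>26d\varepsilon|y^\star|$. Then $g>G$, $y^\star\neq0$ and $g>26\varepsilon|y^\star|$. We show that $A\leq\gamma I$ by distinguishing two cases.

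*Case 1: $g>8LG$.* Write $\mathrm{kl}_k$ for the divergence at the markup $2^{-k}\mathbf 1$. Inequality (8) with $\varphi=2^{-k}\mathbf 1$ gives $2^{-k}|y(2^{-k}\mathbf 1)|\leq\mathrm{kl}_k+2G$. By (3),
$$g/2\leq g-2\varepsilon|y^\star|\leq\sum_k\mathrm{kl}_k+2LG\leq\sum_k\mathrm{kl}_k+g/4 .$$
Thus $A\leq g\leq(8L/\varepsilon)I\leq\gamma I$.

*Case 2: $G<g\leq8LG$.* Choose successively the dyadic numbers $s,\delta,\tau$ such that
$$|y^\star|\leq s<2|y^\star|,\qquad13\,d\delta s\leq A<26\,d\delta s,\qquad\tau g\leq\delta s<2\tau g .$$
They are admissible. Indeed, $A>13d\varepsilon s$ gives $\delta\geq\varepsilon$. The bound $g\leq s$ gives $\tau\geq\delta$, and $A\leq g$ gives $\tau\leq1/13$. Finally, $\delta s/\tau\in[g,2g)\subseteq[G,16LG]$.

Let $i$ be the index of a largest component of $m^\star$, so that $26\varepsilon<g/|y^\star|\leq m_i^\star\leq1$. Let $\ell\geq1$ be the smallest integer with $a=(1-\tau)^\ell\leq(1-\tau)m_i^\star$. Then $a>(1-\tau)^2m_i^\star\geq\varepsilon$. Hence $\ell\leq L/\tau$, and $\theta=1-a/m_i^\star$ lies in $[\tau,2\tau]$.

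For $j\neq i$, let $z_j$ be $(1-\theta)m_j^\star-y_j^\star/\sigma$ rounded down to a multiple of $\delta$. It lies in $[-d-2,1]$, since $y^\star_j/\sigma\leq1$.

We have exhibited a test of the family that fits $(m^\star,y^\star)$. At its markup $m$, Lemma 2 gives
$$\frac{24d^2}\delta\,\mathrm{kl}\big(y(m),\bar y(m)\big)\geq\Delta(m)+A-12d\delta s\geq\Delta(m)+\delta s .$$
Therefore $I\geq\varepsilon\delta s/(48d^2J)\geq\varepsilon A/(1248d^3J)\geq A/\gamma$. This proves (15).

*Conclusion.* We multiply (15) by $1-\varepsilon$, and use (14), the value of $\iota$, and $g\leq|y^\star|$:
$$g-28d\varepsilon|y^\star|\leq\sum_m\tilde q_m\,m\cdot\bar y(m)+\gamma I+2h/\varepsilon .$$
Let $q$ be the law of $\widehat m$ when $m\sim\tilde q$. Replacing $\tilde q$ by $q$ lowers the expected gain by at most $h$. It does not lower $I$, by joint convexity of $\mathrm{kl}$. The lemma follows from $3h/\varepsilon\leq1/T$. $\square$

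### B.4 Fourth Step: Feasibility of the Program and Conclusion

**Lemma 4.** *If $w_t$ has positive entries, then (4) has a solution.*

*Proof.* Let $\zeta=1-\mathrm e^{-1/T}$. We use the variables $q$ and $\omega_{m,o,n}=q_mw^{m,o}(n)$, on the compact convex set given by
$$q\in\mathcal P(\mathcal S),\qquad\sum_n\omega_{m,o,n}=q_m,\qquad\omega_{m,o,n}\geq\zeta q_mw_t(n).$$
When $q_m=0$, we set $w^{m,o}=w_t$.

Let $\Psi$ be the left-hand side of (4) minus its right-hand side. Each term $q_m\ln\big(\omega_{m,o,n}/(q_mw_t(n))\big)$ is concave on the set above. It is also continuous there, since the logarithm is bounded. So $\Psi$ is convex and continuous in $(q,\omega)$.

Moreover, $\Psi$ is affine in $(y^\star,y)$. It is thus enough to ensure $\Psi\leq0$ on the finite set of triplets $(n,y^\star,y)$ such that $(y^\star,y)$ is a vertex of $\mathcal C(m_{t,n})$. By the minimax theorem, it suffices to find, for each distribution $\mu$ on this finite set, some $(q,\omega)$ with $\mathbb E_\mu[\Psi]\leq0$.

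Fix $\mu$, and let $\mu_n$ be the probability of index $n$. When $\mu_n>0$, let $(y^{\star,n},y^n)$ be the conditional mean of $(y^\star,y)$ given $n$. It belongs to $\mathcal C(m_{t,n})$ by convexity. Let $\bar y=\sum_n\mu_ny^n$, and let $q$ be given by Lemma 3 for this table. Set
$$w^{m,o}(n)=(1-\zeta)\,\frac{\mu_n\,y^n_o(m)}{\bar y_o(m)}+\zeta w_t(n),$$
or $w^{m,o}=w_t$ if $\bar y_o(m)=0$. For each $m$,
$$\sum_n\mu_n\sum_oy_o^n(m)\ln\frac{w^{m,o}(n)}{w_t(n)}\geq-\frac1T+\sum_n\mu_n\ln\frac{\mu_n}{w_t(n)}+\sum_n\mu_n\,\mathrm{kl}\big(y^n(m),\bar y(m)\big),$$
and the middle term on the right is non-negative. We apply Lemma 3 to each $(y^{\star,n},y^n)$ and average with weights $\mu_n$. This gives $\mathbb E_\mu[\Psi]\leq0$. $\square$

**Collecting the bounds.** Fix $\pi\in\Pi^+$, and let $n$ be the index associated with it in the first step. We may apply (4) to the actual buyer of round $t$. Given the past and this buyer, the double sum in (4) is the conditional expectation of $\ln(w_{t+1}(n)/w_t(n))$. For $\pi\in\Pi$, we also have $(\pi(x_t)-\beta_t)\cdot y_t^\pi\leq m_{t,n}\cdot y_t^\pi$, and both terms vanish for the no-op policy.

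Summing over $t\leq T'$, the logarithms telescope to at most $\ln(N+1)$. Hence (5) holds with
$$\Gamma=\gamma\big(1+\ln(N+1)\big)+1 .$$
Since $\varepsilon^{d+2}\geq(d+4)^{d+2}\Lambda/B$, we have
$$\Gamma-1\leq80000\,d^3(d+4)^d\Lambda\,\varepsilon^{-(d+1)}\leq\frac{80000\,d^3}{(d+4)^2}\,\varepsilon B\leq5000\,d^2\varepsilon B .$$
Lemma 1 gives $R_T\leq5028\,d^2\varepsilon B+d\sqrt{2dB}+d+2$. We conclude with $\varepsilon B\geq5\sqrt B$. $\square$

## C Detailed Proof of the Lower Bound: Proof of Theorem 3

In this appendix, $c$ and $C$ denote positive constants depending only on $d$. We may assume that $B/\ln N\geq C_0$, for a large constant $C_0$ depending on $d$. Otherwise, we replace $N$ by $\lfloor\mathrm e^{B/C_0}\rfloor$, which exceeds $B$ for large $B$ and leads to a bound of order $B$.

Let
$$k_0=\big\lceil(B/\ln N)^{1/(d+2)}\big\rceil,\qquad K=k_0^d,\qquad\varepsilon=1/(2k_0).$$
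For $C_0$ large enough, $K\geq8$ and $6K\ln N\leq B\leq T$. It suffices to prove $R_T\geq c\,\varepsilon B$.

### C.1 First Step: Construction of the Buyers

Let $f(r)$ equal $1/(4d)$ on $[0,1/2]$, $1/(8dr)$ on $[1/2,1]$, and $0$ for $r>1$. Let $F(r)=\int_r^\infty f$, which is convex. Let $\psi(z)=\prod_j\sin^4(\pi z_j)$ on $[0,1]^d$, where $\pi$ is here the usual constant, and $\psi=0$ elsewhere. This function is of class $C^2$.

Divide $[1/2,1]^d$ into $K$ open cubes $Q_k$ of side $\varepsilon$, with lower corners $z_k$. Set $\psi_k(p)=\varepsilon^2\psi((p-z_k)/\varepsilon)$ and $\chi(\theta)=\psi(\theta-\mathbf 1)$. Let $\kappa>0$ be a small constant depending only on $d$. For $\theta\in[1,2]^d$, define
$$u_{\theta,k}(p)=\sum_j\theta_jF(p_j)-\kappa\chi(\theta)\psi_k(p),\qquad D_{\theta,k}(p)=\big(\theta_jf(p_j)\big)_{j\in[d]}+\kappa\chi(\theta)\nabla\psi_k(p).$$
On $(1/2,1)$, we have $F''\geq1/(8d)$. The Hessian of $\psi_k$ is bounded by $C$ and vanishes outside $Q_k$. So, for small $\kappa$, the function $u_{\theta,k}$ is convex on $\mathbb R^d_+$, and $-D_{\theta,k}(p)$ is a subgradient at $p$.

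For $p\in Q_k$, the $j$-th component of $D_{\theta,k}(p)$ is $f(p_j)\Phi_j(\theta)$, where
$$\Phi(\theta)=\theta+\chi(\theta)\,b,\qquad b_j=\kappa\,\partial_j\psi_k(p)/f(p_j),\qquad\|b\|\leq C\kappa\varepsilon .$$
For small $\kappa$, we have $\|b\|\sup\|\nabla\chi\|\leq1/2$. Then $\Phi$ is a diffeomorphism of $\mathbb R^d$ equal to the identity outside $[1,2]^d$, so it maps this cube onto itself. In particular, $D_{\theta,k}$ takes values in $[0,1/(2d)]^d\subseteq\mathcal Y$. It follows that $u_{\theta,k}$ is non-increasing, with minimum $0$.

Define the valuation
$$v(y)=\inf_{p\geq0}\ \{u_{\theta,k}(p)+p\cdot y\}.$$
It is concave and non-decreasing, with $v(0)=0$. Its marginal values are at most $1$, because the infimum may be restricted to $[0,1]^d$. We have $v(y)-p\cdot y\leq u_{\theta,k}(p)$ for all $y$, with equality at $y=D_{\theta,k}(p)$ by the subgradient inequality. Thus $D_{\theta,k}$ is a demand function for $v$.

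### C.2 Second Step: Instances, Revenues and Divergences

Contexts are uniform over $[K]^N$. In instance $n\in[N]$, buyer $t$ is active with probability $\rho$, independently of the context. An active buyer has demand $D_{\theta,k}$, with $k=x_{t,n}$ and $\theta$ uniform over $[1,2]^d$. An inactive buyer has null valuation and null demand. Instance $0$ is defined in the same way, with $\kappa=0$. We write $\mathbb P_n$ and $\mathbb E_n$ for the law and the expectation in instance $n$.

**Revenues.** The expected revenue from an active buyer with index $k$ is
$$r_k(p)=\frac32\sum_jp_jf(p_j)+\kappa\,(3/8)^d\ p\cdot\nabla\psi_k(p).$$
The first term is at most $3/16$, with equality on $[1/2,1]^d$. The second term vanishes outside $Q_k$, and is at least $c\kappa\varepsilon$ at $z_k+(\varepsilon/4)\mathbf 1$. So $r_k$ has a global maximizer $p^k\in Q_k$, with $r_k(p^k)\geq3/16+c\kappa\varepsilon$.

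Let $\pi_n(x)=p^{x_n}$. This policy is feasible in (1), since its expected total sales are at most $B/2$. Call round $t$ a *hit* for $n$ if $p_t\in Q_{x_{t,n}}$, and let $H_n$ be the number of hits. In instance $n$,
$$R_T\geq c\,\kappa\varepsilon\rho\,\big(T-\mathbb E_n[H_n]\big). \tag{16}$$

**Divergences.** In a round that is not a hit for $n$, the purchase has the same conditional law in instances $n$ and $0$. In a hit, the divergence for an active buyer is the one between the laws of $\Phi(\theta)$ and $\theta$. The Jacobian of $\Phi$ is $1+b\cdot\nabla\chi$, and $\mathbb E[\nabla\chi(\theta)]=0$. This divergence therefore equals
$$-\mathbb E\big[\ln\big(1+b\cdot\nabla\chi(\theta)\big)\big]\leq\mathbb E\big[(b\cdot\nabla\chi(\theta))^2\big]\leq C\kappa^2\varepsilon^2 .$$
By convexity of the divergence, each hit contributes at most $C\rho\kappa^2\varepsilon^2$.

### C.3 Third Step: Few Policies Can Be Hit Often

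Let $E_n=\{H_n\geq2T/K\}$ and $M=\lceil12K\ln K\rceil$. Fix a deterministic sequence $(k_t)\in[K]^T$. The numbers of matches $\#\{t:x_{t,n}=k_t\}$ are independent over $n$, and binomial with parameters $T$ and $1/K$. By Chernoff's bound, each one reaches $2T/K$ with probability at most $\mathrm e^{-T/(3K)}$.

Since $\ln N\leq T/(6K)$, the probability that at least $M$ of them do so is at most
$$N^M\mathrm e^{-MT/(3K)}\leq\mathrm e^{-MT/(6K)}\leq K^{-2T}.$$
We take a union bound over the $K^T$ sequences. Outside an event of probability $K^{-T}\leq1/N$, fewer than $M$ of the events $E_n$ occur, whatever the seller does. Hence
$$\frac1N\sum_{n=1}^N\mathbb P_0(E_n)\leq\frac MN\leq N^{-1/(d+2)} . \tag{17}$$
For the last inequality, note that $K\leq2^dB^{d/(d+2)}$. For large $B$, this gives $M\leq B^{(d+1)/(d+2)}\leq N^{(d+1)/(d+2)}$.

### C.4 Fourth Step: Conclusion

Stop the interaction at the $\lceil2T/K\rceil$-th hit for $n$, or at round $T$ if there is no such hit. The event $E_n$ is determined by the stopped history. By the chain rule, the divergence between the laws of this history under $\mathbb P_n$ and $\mathbb P_0$ is at most
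$$\frac{3T}K\,C\rho\kappa^2\varepsilon^2\leq C\kappa^2\,\frac B{k_0^{d+2}}\leq C\kappa^2\ln N .$$

Let $\bar P=\frac1N\sum_n\mathbb P_n(E_n)$. The divergence between Bernoulli distributions with parameters $a$ and $a'$ is jointly convex, and is at least $a\ln(1/a')-\ln2$. The data-processing inequality and (17) thus give
$$\bar P\,\frac{\ln N}{d+2}-\ln2\leq C\kappa^2\ln N .$$
For $\kappa$ small and $B$ large, we get $\bar P\leq1/4$. Some $n$ then satisfies
$$\mathbb E_n[H_n]\leq2T/K+T/4\leq T/2 ,$$
and (16) gives $R_T\geq c\kappa\varepsilon B/2$.

**An indivisible good.** For $d=1$, draw an independent uniform variable $U$ on $[0,1]$, and let a buyer with demand $D$ purchase one unit if and only if $U<D(p)$. The function $D$ is non-increasing and vanishes above $1$. This is therefore the behavior of a unit-demand buyer with value in $[0,1]$. Expected revenues and sales are unchanged, and divergences can only decrease, so the same proof applies. $\square$

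**A weaker benchmark.** The lower bound does not rely on the relaxation in (1). The total demand along $\pi_n$ has mean and variance at most $B/2$. Playing $\pi_n$ with the stopping rule of Phase 0 therefore loses at most $\sqrt B$ in expectation, which is negligible compared to $\varepsilon B$. Theorem 3 thus also holds against the best feasible seller who knows the distribution and selects policies in $\Pi^+$.
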